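\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S^n}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fg}{\mathfrak g}
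\newcommand{\fs}{\mathfrak s}
\newcommand{\fid}{\mathfrak i}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

\title{Rigidity of Riccati representations for analytic infinite horizon control problems under state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a family of infinite horizon control problems, indexed by a time dependent scalar weight on the state, can be solved by finitely many ordinary differential equations. Such families are the inner problems in game representations of state constrained regulators. The dynamics is analytic, time invariant and affine in the control, with controllable linearization. The Lagrangian is analytic, positive definite in the state and quadratic in the control. We prove that if the value functions depend on finitely many parameters near the equilibrium, then they are determined there by the Riccati equation of the linearized problem. Under an algebraic condition, which always holds for one input and holds generically for several, there is a dichotomy. Either the problem is linear-quadratic up to a global diffeomorphism, a feedback and a null Lagrangian, or the weight moves independently the Taylor coefficients of the value function along an arithmetic progression of degrees. In the first case, let the constraint set be compact, with a connected and dense interior containing the equilibrium. Then a finite analytic system describes the value functions on the whole set if and only if the Riccati feedbacks satisfy an inward pointing condition.
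\end{abstract}

\section{Introduction}

For the linear-quadratic regulator, a change in the weights is absorbed by one ordinary differential equation, the Riccati equation. For a nonlinear or state constrained regulator one has instead a Hamilton-Jacobi equation. Near an equilibrium it can be expanded into an infinite hierarchy of equations for Taylor coefficients (\cite{Albrekht,Lukes}, and recently \cite{ESM}). It is natural to ask when a finite system suffices.

We study this question for the problems
\begin{equation}\label{cost}
\text{minimize }\int_t^\infty\Big(q(\xi(s))+\alpha(s)g(\xi(s))+\tfrac12|u(s)|^2\Big)\,ds
\end{equation}
over the pairs $(\xi(\cdot),u(\cdot))$ such that
\begin{equation}\label{system}
\begin{cases}
\xi'(s)=f_0(\xi(s))+f_1(\xi(s))u(s) & s\in[t,\infty)\text{ a.e.}\\
\xi(t)=x\\
\xi(\cdot)\subset\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\R^n$ is compact and $\alpha(\cdot)$ is a scalar weight. The value function is denoted by $W^\alpha$.

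Families of this kind arise in the game representations of Dower, McEneaney and Cantoni \cite{DMC} and of Basco and Dower \cite{BD}. There a non-quadratic cost is written as a supremum over $\alpha$, and an adversary maximizes $W^\alpha$ minus a penalty on $\alpha$. The method is useful when $W^\alpha$ can be computed from $\alpha$ by a finite dimensional equation. Basco and Dower do this beyond the linear case under two hypotheses. The first is that, for some diffeomorphism $h$,
\begin{equation}\label{BDclass}
f_0=\nabla h^{-1}Ah,\qquad f_1=\nabla h^{-1}B,
\end{equation}
and that the state cost is quadratic in $h$. The second is an inward pointing condition for the Riccati feedback on $\partial\Omega$. They obtain $W^\alpha$ as a quadratic form in $h(x)$, with matrix given by a Riccati solution $P^\alpha$. This leaves open how far the method reaches. Other nonlinear systems might be solved by other finite systems of equations, perhaps of much larger dimension, and additional equations might account for active constraints.

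The analogous question for nonlinear filters was raised by Brockett and Mitter \cite{Brockett,Mitter}, who related it to a Lie algebra of operators. For nondegenerate additive noise, the finite dimensional algebras of maximal rank are classified \cite{YauHu}. They lead to linear drifts plus gradient drifts of the type found by Bene\v s \cite{Benes}; for nonmaximal rank see \cite{nonYau}. A related theorem of Filipovi\'c and Teichmann \cite{FT} shows, under structural assumptions, that finite dimensional realizations of interest rate models are affine. In control theory there are criteria for linearizing a system by a change of coordinates \cite{Krener73}, including Hamiltonian systems \cite{vdS}, and for embedding a discrete time system in a larger linear one \cite{SHCZ}. These criteria prescribe a linear model in advance. They do not exclude finite descriptions of the value functions of some other form, and we know of no earlier result that does.

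Here we prescribe no form. We assume that the data are analytic and time invariant, that the linearization at $0\in\inte\Omega$ is controllable, and that $q$ and $g$ are positive definite with nondegenerate minima, $g$ being proper (Hypothesis \ref{H}). The matrix $f_1$ may depend on the state and may have rank one. We prove three results.
\begin{itemize}
\item If the functions $W^\alpha$ form a finite dimensional family near $0$, then near $0$ they depend on $\alpha$ only through the Riccati solution $P^\alpha$ of the linearized problem (Theorem \ref{thm1}). Thus a larger system of equations never solves more problems than the Riccati equation does.
\item Assume in addition an algebraic condition on the linearization, which is automatic for one input and generic for several. Then either the problem has the form \eqref{BDclass} with quadratic costs on all of $\R^n$, up to a feedback and a null Lagrangian, or $\alpha$ moves a positive proportion of all Taylor coefficients of $W^\alpha$ independently (Theorem \ref{thm2}).
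\item For problems of that form, if $\inte\Omega$ is connected and dense in $\Omega$, a finite analytic system describes $W^\alpha$ on all of $\Omega$ exactly when a non-strict inward pointing condition holds (Theorem \ref{thm3}).
\end{itemize}
Under these assumptions, therefore, both hypotheses of \cite{BD} are essentially necessary (Corollary \ref{cor}). The matrices $A$ and $B$ in \cite{BD} may depend on time; we do not treat that case.

The passage to a Lie algebra follows the idea of \cite{Brockett,Mitter} and of realization theory \cite{Fliess,Jakubczyk}. We cannot assume that this algebra is finite dimensional, but only that one of its orbits is. The main step is to show that controllability and positivity place a dilation in the algebra. The dilation then excludes all terms of higher order on the orbit.

Section \ref{sec2} collects notation and classical tools. Section \ref{sec3} defines finite realizations and derives a rank condition from them. Section \ref{sec4} contains the main results and their proofs. A standard local regularity lemma is proved in the Appendix.

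\section{Preliminaries}\label{sec2}

We write $M^\star$ for the transpose of a matrix $M$, and $\Sym$ for the symmetric $n\times n$ matrices. Gradients and Jacobian matrices are denoted by $\nabla$. The contingent cone to $\Omega$ at $x$ is $T_\Omega(x)$.

A function $K(x,p)$ on $\R^{2n}$ generates the Hamiltonian flow $x'=\nabla_pK$, $p'=-\nabla_xK$. The derivative of $L$ along this flow is the Poisson bracket
\[
\{K,L\}=(\ad K)L\doteq\ps{\nabla_pK}{\nabla_xL}-\ps{\nabla_xK}{\nabla_pL}.
\]
A monomial of degree $i$ in $x$ and $j$ in $p$ has \emph{grade} $i-j$. It is an eigenvector of $\ad\ps xp$ with that eigenvalue. For $\Pi\in\Sym$, the map $\exp\ad(\frac12\ps x{\Pi x})$ sends $K(x,p)$ to $K(x,p-\Pi x)$.

Let $\cH_k$ be the space of homogeneous polynomials of degree $k$ in $(x,p)$. The Lie algebra $\cH_2$ is the simple algebra $\mathfrak{sp}(2n,\R)$, and it acts irreducibly on each $\cH_k$. Let $\cP_k$ be the space of formal power series of order at least $k$, so that $\{\cP_k,\cP_l\}\subset\cP_{k+l-2}$. The \emph{closure} of a subalgebra $\fM\subset\cP_2$ is $\overline\fM\doteq\bigcap_k(\fM+\cP_k)$. We denote by $\fM_k\subset\cH_k$ the space of terms of degree $k$ of the elements of $\fM\cap\cP_k$. It is a module over $\fM_2$.

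Let $\cV_k$ be the space of polynomials in $x$ whose terms have degrees $2,\dots,k$. Each $K\in\cP_2$ defines a polynomial vector field $X_K$ on $\cV_k$, where $X_K(V)$ is the truncation of $K(x,\nabla V(x))$ at degree $k$. By the symmetry of $\nabla^2V$,
\begin{equation}\label{hom}
DX_K\cdot X_L-DX_L\cdot X_K=X_{\{K,L\}}.
\end{equation}

We use the following classical results.

\begin{proposition}[\cite{Nagano,Krener74}]\label{orbit}
Let $\mathfrak X$ be the Lie algebra generated by two analytic vector fields $Y_0,Y_1$ on $\R^d$. There is a connected immersed submanifold $\cO\ni0$, the orbit of $0$, which is invariant under the flows of $\mathfrak X$ and has tangent space $\{Y(v):Y\in\mathfrak X\}$ at each $v\in\cO$. Every neighborhood of $0$ in $\cO$ contains a nonempty open subset of $\cO$ whose points are reached from $0$ by following $Y_0$ and $Y_1$ forward in time, with finitely many switchings.
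\end{proposition}

\begin{proposition}[{\cite[Chapter III]{Jacobson}}]\label{lie}
\
\begin{enumerate}[label=\rm(\roman*)]
\item \textup{(Jacobson-Morozov)} Let $\fg$ be a completely reducible Lie algebra of real matrices, and let $e\in\fg$ be nilpotent and nonzero. Then there are $E,e_-\in\fg$ with $[E,e]=2e$, $[E,e_-]=-2e_-$ and $[e,e_-]=E$.
\item \textup{(Whitehead)} Let $c$ be a linear map from a real semisimple Lie algebra to a finite dimensional module, with $c([K,L])=K\cdot c(L)-L\cdot c(K)$. Then $c(K)=K\cdot w$ for some $w$.
\end{enumerate}
\end{proposition}

\section{Value functions and finite realizations}\label{sec3}

The following assumptions are in force throughout.

\begin{hypothesis}\label{H}
\
\begin{enumerate}[label=(\roman*)]
\item The maps $f_0:\R^n\to\R^n$, $f_1:\R^n\to\R^{n\times m}$ and $q,g:\R^n\to\R$ are real analytic, $f_0(0)=0$, and the pair $A\doteq\nabla f_0(0)$, $B\doteq f_1(0)$ is controllable.
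\item The functions $q$ and $g$ vanish at $0$ and are positive elsewhere. The matrices $Q_0\doteq\nabla^2q(0)$ and $Q\doteq\nabla^2g(0)$ are positive definite, and $g(x)\to\infty$ as $|x|\to\infty$.
\item The set $\Omega$ is compact and $0\in\inte\Omega$.
\end{enumerate}
\end{hypothesis}

Fix $a>0$, which may be arbitrarily small. Let $\cA$ be the set of measurable functions $\alpha:[0,\infty)\to[0,a]$ that vanish for large times. For $\tau>0$, let $\cC_\tau$ be the open subset of $C([0,\tau])$ formed by the functions with values in $(0,a)$. Extending these functions by zero, we regard $\cC_\tau$ as a subset of $\cA$.

Let $W^\alpha(t,x)\in[0,\infty]$ be the value of \eqref{cost}-\eqref{system}. Since $W^\alpha(t,x)=W^{\alpha(t+\cdot)}(0,x)$, it suffices to study $W^\alpha(x)\doteq W^\alpha(0,x)$. The Hamiltonian is $H+\alpha g$, where
\[
H(x,p)\doteq\ps p{f_0(x)}-\tfrac12|f_1(x)^\star p|^2+q(x).
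\]
The Riccati equation of the linearized problem is
\begin{equation}\label{riccati}
-P'=A^\star P+PA-PBB^\star P+Q_0+\alpha Q.
\end{equation}
Let $P_0$ be its stabilizing equilibrium for $\alpha=0$, so that $A_0\doteq A-BB^\star P_0$ is Hurwitz. Let $P^\alpha$ be the solution equal to $P_0$ for large times, and put $\Pi^\alpha\doteq P^\alpha-P_0$. By comparison with the constant weights $0$ and $a$, these matrices are bounded uniformly in time and in $\alpha$. They lie in the smallest linear subspace $\cJ\subset\Sym$ such that
\begin{equation}\label{defJ}
Q\in\cJ,\qquad A_0^\star\Pi+\Pi A_0\in\cJ\quad\text{and}\quad\Pi BB^\star\Pi\in\cJ\qquad\forall\,\Pi\in\cJ.
\end{equation}

The next lemma is the local theory of \cite{Albrekht,Lukes}, made uniform in $\alpha$. It is proved in the Appendix.

\begin{lemma}\label{local}
There is $r>0$ such that the following hold for all $\alpha\in\cA$ and $|x|<r$.
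\begin{enumerate}[label=\rm(\roman*)]
\item There is a unique optimal pair $(\xi,u)$ at $(0,x)$. The function $W^\alpha$ is analytic on $\{|x|<r\}$, and $W^\alpha(x)=\frac12\ps x{P^\alpha(0)x}+O(|x|^3)$.
\item The map $\alpha\mapsto W^\alpha(x)$ is $C^1$ on each $\cC_\tau$, with derivative $\beta\mapsto\int_0^\tau\beta(s)g(\xi(s))\,ds$.
\item With $p(s)=\nabla W^\alpha(s,\xi(s))$, the curve $(\xi,p)$ follows the flow of $H+\alpha g$, and $u=-f_1(\xi)^\star p$. The Taylor series of $W^\alpha(s,\cdot)$ at $0$ solves $-\partial_sW=H(x,\nabla W)+\alpha g$.
\item If $\alpha=0$ on $(1,\infty)$ and $|y|$ is small, independently of $\alpha$, then the integral curve through $(y,\nabla W^0(y))$ at time $1$ projects onto an optimal trajectory. Its initial point is $O(|y|)$, uniformly in $\alpha$.
\end{enumerate}
\end{lemma}

We use two notions of finiteness.

\begin{definition}\label{deffin}
Let $\Omega'\subset\Omega$.
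\begin{enumerate}[label=(\roman*)]
\item The family $\{W^\alpha\}$ is \emph{finite dimensional} on $\Omega'$ if there is $N$ such that, for all $x_0,\dots,x_N\in\Omega'$, the set $\{(W^\alpha(x_0),\dots,W^\alpha(x_N)):\alpha\in\cA\}$ contains no nonempty open subset of $\R^{N+1}$.
\item Consider a system
\begin{equation}\label{real}
-\theta'(s)=\Theta(\theta(s),\alpha(s)),\qquad\theta(s)=\theta_0\text{ for large }s,
\end{equation}
on an open subset of $\R^N$, where $\Theta$ is analytic and $\Theta(\theta_0,0)=0$. Suppose that its solution $\theta^\alpha$ exists on $[0,\infty)$ for every $\alpha\in\cA$. The system is a \emph{finite realization} of a family of maps $\{w^\alpha\}_{\alpha\in\cA}$ on $\Omega'$ if $w^\alpha(x)=\Phi(\theta^\alpha(0),x)$ on $\Omega'$ for some map $\Phi$.
\end{enumerate}
\end{definition}

\begin{remark}
Property (i) holds whenever the $W^\alpha$ lie in a family that depends in a locally Lipschitz way on finitely many parameters, however the parameters are computed from $\alpha$. Examples are the span of finitely many basis functions and the maxima of a fixed number of quadratic forms. In (ii) nothing is required of $\Phi$, and $N$ is arbitrary.
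\end{remark}

By Lemma \ref{local}, the difference $V^\alpha\doteq W^\alpha-W^0$ vanishes for large times, and its Taylor series solves
\begin{equation}\label{HJ}
-\partial_sV=H_0(x,\nabla V)+\alpha g,\qquad H_0(x,p)\doteq H(x,\nabla W^0(x)+p).
\end{equation}
We have $H_0(x,0)=0$, and the quadratic part of $H_0$ is
\[
H_2(x,p)\doteq\ps p{A_0x}-\tfrac12|B^\star p|^2.
\]
Let $\fL$ be the Lie algebra generated by $H_0$ and $g$. Its elements are polynomials in $p$ with coefficients analytic on $\{|x|<r\}$. We identify them with their Taylor series, so that $\fL\subset\cP_2$. Put
\[
\cT\doteq\{K(\cdot,0):K\in\fL\}.
\]
We will show that each notion of finiteness bounds $\dim\cT$.

\begin{lemma}\label{span}
Let $H_*$ and $g_*$ be analytic on an open subset of $\R^{2n}$, and let $\varphi^\alpha_s$ be the flow of $H_*+\alpha g_*$ from time $0$. Suppose that it is defined at the points $w_0,\dots,w_N$ for all $s\in[0,\tau]$ and $\alpha\in\cA$. Let $\cI$ be the ideal generated by $g_*$ in the Lie algebra generated by $H_*$ and $g_*$. If $\det(K_i(w_j))\ne0$ for some $K_0,\dots,K_N\in\cI$, then for some $\alpha\in\cA$ the functions $s\mapsto g_*(\varphi_s^\alpha(w_j))$, $0\le j\le N$, are linearly independent on $[0,\tau]$.
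\end{lemma}

\begin{proof}
Suppose not. For a piecewise constant $\alpha:[0,\sigma]\to[0,a]$ with $\sigma\le\tau$, let $Y(\alpha)$ be the span of the vectors $(g_*(\varphi_s^\alpha(w_j)))_j$, $s\le\sigma$. It is a proper subspace of $\R^{N+1}$.

Fix $\varepsilon\in(0,\tau)$, and choose $\alpha$ that maximizes $\dim Y(\alpha)$ subject to $\sigma<\varepsilon$. Then $Y(\tilde\alpha)=Y(\alpha)$ for every piecewise constant extension $\tilde\alpha$ of $\alpha$ to an interval $[0,\tilde\sigma]$ with $\sigma\le\tilde\sigma<\varepsilon$. Consider the linear space of analytic functions $K$ such that
\[
\big(K(\varphi^{\tilde\alpha}_{\tilde\sigma}(w_j))\big)_j\in Y(\alpha)\quad\text{for all these extensions.}
\]
It contains $g_*$. Extending further by a constant $c\in\{0,a\}$ and differentiating in time, we see that it is stable under $\ad(H_*+cg_*)$. So it contains $\cI$, and $\det(K_i(\varphi^\alpha_\sigma(w_j)))=0$. Letting $\varepsilon\to0$ gives a contradiction.
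\end{proof}

\begin{lemma}\label{signals}
Let $\{W^\alpha\}$ have a finite realization of dimension $N$ on $\Omega'$, and let $\tau>0$. For $\alpha$ in an open dense subset of $\cC_\tau$, there is a space of functions on $[0,\tau]$, of dimension at most $N$, that contains $g\circ\xi$ for every optimal trajectory $\xi$ of finite cost with $\xi(0)\in\Omega'$. If this $\alpha$ is a polynomial on $[0,\tau]$, the functions $g\circ\xi$ are analytic on $[0,\tau]$.
\end{lemma}

\begin{proof}
The map $\alpha\mapsto\theta^\alpha(0)$ is $C^1$ on $\cC_\tau$. Its derivative is $\beta\mapsto\int_0^\tau R(s)\beta(s)\,ds$, where $R(s)\in\R^N$ is the image of $\partial_\alpha\Theta(\theta^\alpha(s),\alpha(s))$ under a transition matrix of the linearization of \eqref{real}. The function $R$ is continuous, and it is analytic if $\alpha$ is a polynomial. The rank of the derivative is bounded and lower semicontinuous, so it is locally constant on an open dense set.

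Take $\alpha$ in this set and a continuous $\beta$ with $\int_0^\tau R\beta=0$. The constant rank theorem gives a $C^1$ curve $\alpha_\varepsilon=\alpha+\varepsilon\beta+o(\varepsilon)$ along which $\theta^{\alpha_\varepsilon}(0)$ is constant. Let $\xi$ be optimal for $\alpha$, with $\xi(0)=x\in\Omega'$. It is also feasible for $\alpha_\varepsilon$, so
\[
W^\alpha(x)=W^{\alpha_\varepsilon}(x)\le W^\alpha(x)+\int_0^\tau(\alpha_\varepsilon-\alpha)\,g(\xi)\,ds .
\]
Since $\varepsilon$ can have either sign, $\int_0^\tau\beta\,g(\xi)=0$. Hence $g\circ\xi$ is a linear combination of the components of $R$.
\end{proof}

\begin{proposition}\label{rank}
If $\{W^\alpha\}$ is finite dimensional, or has a finite realization, on a neighborhood of $0$, then $\dim\cT<\infty$.
\end{proposition}

\begin{proof}
Let $N$ be as in Definition \ref{deffin}, and suppose that $\dim\cT>N$. We have $\fL=\R H_0+\cI$, where $\cI$ is the ideal generated by $g$, and $H_0(\cdot,0)=0$. So there are $K_0,\dots,K_N\in\cI$ whose restrictions to $p=0$ are independent. By analyticity, $\det(K_i(y_j,0))\ne0$ for some points $y_j$ arbitrarily close to $0$.

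Apply Lemma \ref{span} to $-H_0$ and $-g$, with $w_j=(y_j,0)$ and $\tau=1$, and reverse time. By Lemma \ref{local}(iv) we obtain a weight $\alpha$ supported in $[0,1]$ and optimal trajectories $\xi_j$, with $\xi_j(1)=y_j$, such that the functions $g\circ\xi_j$ are independent on $[0,1]$. The points $x_j=\xi_j(0)$ lie in the given neighborhood. With the $y_j$ fixed, independence persists under small changes of $\alpha$ in $L^1(0,1)$. It therefore holds on a nonempty open subset of $\cC_1$.

If there is a finite realization, this contradicts Lemma \ref{signals}. In the other case, fix one such $\alpha\in\cC_1$ and the corresponding points $x_j$. By Lemma \ref{local}(ii), the map $\tilde\alpha\mapsto(W^{\tilde\alpha}(x_j))_j$ has surjective derivative at $\alpha$. Its image then has nonempty interior, again a contradiction.
\end{proof}

\section{Rigidity of the optimal synthesis}\label{sec4}

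The first result needs nothing beyond Hypothesis \ref{H}.

\begin{theorem}\label{thm1}
Assume Hypothesis \ref{H}. The following are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item The family $\{W^\alpha\}$ is finite dimensional on a neighborhood of $0$.
\item The family $\{W^\alpha\}$ has a finite realization on a neighborhood of $0$.
\item The family of optimal feedback laws $\{-f_1^\star\nabla W^\alpha\}$ has a finite realization on a neighborhood of $0$.
\item There is a function $\Psi$, analytic near $\cJ\times\{0\}$ in $\cJ\times\R^n$, such that
\[
W^\alpha(x)=W^0(x)+\Psi\big(P^\alpha(0)-P_0,\,x\big)
\]
for all $\alpha\in\cA$ and all $x$ in a fixed neighborhood of $0$.
\end{enumerate}
In this case one can take $\Psi(\Pi,x)=\frac12\ps{h(x)}{\Pi h(x)}+O(\|\Pi\|^2)$, where $h(x)=x+O(|x|^2)$ is an analytic local diffeomorphism.
\end{theorem}

We next identify the problems that have these properties.

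\begin{definition}\label{deflq}
The problem is \emph{LQ-equivalent} if there are an analytic diffeomorphism $h(x)=x+O(|x|^2)$ of $\R^n$ and an analytic function $S(x)=O(|x|^3)$ on $\R^n$ such that
\begin{equation}\label{normal}
\begin{aligned}
\nabla h\,f_1f_1^\star\,\nabla h^\star&=BB^\star, &\qquad \nabla h\,(f_0-f_1f_1^\star\nabla S)&=Ah,\\
g&=\tfrac12\ps h{Qh}, & q+\ps{\nabla S}{f_0}-\tfrac12|f_1^\star\nabla S|^2&=\tfrac12\ps h{Q_0h}.
\end{aligned}
\end{equation}
\end{definition}

The first identity says that $f_1=\nabla h^{-1}B$ up to a state dependent orthogonal change of the input. For $S=0$ we recover \eqref{BDclass}. The function $S$ accounts for the feedback $u=w-f_1^\star\nabla S$ and the null Lagrangian $\frac d{ds}S(\xi)$. It plays the role of the gradient drift in \cite{Benes}.

\begin{theorem}\label{thm2}
Assume Hypothesis \ref{H} and $\cJ=\Sym$. Exactly one of the following holds.
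\begin{enumerate}[label=\rm(\Roman*)]
\item The problem is LQ-equivalent.
\item There is an integer $\nu\ge1$ with this property: for every $l\ge0$, the Taylor coefficients of $W^\alpha$ at $0$ of degrees $2,2+\nu,\dots,2+l\nu$, taken together, fill a set with nonempty interior as $\alpha$ ranges over $\cA$.
\end{enumerate}
The conditions of Theorem \ref{thm1} hold in case {\rm(I)} and fail in case {\rm(II)}. Case {\rm(I)} occurs if and only if $H$ and $g$ generate a finite dimensional Lie algebra.
\end{theorem}

The condition $\cJ=\Sym$ always holds when $m=1$, and it is generic for every $m$ (Proposition \ref{generic}). It is not needed in the next theorem, which concerns the constraint.

\begin{theorem}\label{thm3}
Assume Hypothesis \ref{H}. Suppose that the problem is LQ-equivalent and that $\inte\Omega$ is connected and dense in $\Omega$. The following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
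\item The family $\{W^\alpha\}$ has a finite realization on $\Omega$.
\item The following inward pointing condition holds:
\begin{equation}\label{ipc}
\nabla h(x)^{-1}\big(A-BB^\star P^\alpha(0)\big)h(x)\in T_\Omega(x)\qquad\forall x\in\partial\Omega,\ \forall\alpha\in\cA.
\end{equation}
\item For all $\alpha\in\cA$ and $x\in\Omega$,
\begin{equation}\label{formula}
W^\alpha(x)=S(x)+\tfrac12\ps{h(x)}{P^\alpha(0)h(x)}.
\end{equation}
\end{enumerate}
\end{theorem}

Combining the three theorems gives the converse to the synthesis of \cite{BD} announced in the Introduction.

\begin{corollary}\label{cor}
Assume Hypothesis \ref{H}. Let $\inte\Omega$ be connected and dense in $\Omega$, and let $m=1$ or, more generally, $\cJ=\Sym$. Then $\{W^\alpha\}$ has a finite realization on $\Omega$ if and only if the problem is LQ-equivalent and \eqref{ipc} holds. In that case \eqref{riccati} is a realization and $W^\alpha$ is given by \eqref{formula}.
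\end{corollary}

\begin{remark}
In the following examples $q=g=\frac12|x|^2$.
\begin{enumerate}[label=(\alph*)]
\item The pendulum $\xi_1'=\xi_2$, $\xi_2'=\sin\xi_1+u$ is in case (II). Indeed, \eqref{normal} would give $\partial_2h=(0,1)$ and $|h|^2=|x|^2$. Differentiating the latter in $x_2$ yields $h_2=x_2$, and hence $h=\mathrm{id}$. Then $\partial_2S=\sin x_1-x_1$, and the coefficient of $x_2^2$ in the last identity of \eqref{normal} forces $\cos x_1\equiv1$. In case (II) the independent coefficients make up asymptotically a fraction $1/\nu$ of all Taylor coefficients.
\item Controllability cannot be replaced by stabilizability in Theorem \ref{thm1}. For $\xi_1'=u+\xi_2^2$, $\xi_2'=-\xi_2$, the value near $0$ is $\frac12P_1x_1^2+\frac12P_2x_2^2+cx_1x_2^2+dx_2^4$, where
\begin{align*}
-P_1'&=1+\alpha-P_1^2, & -P_2'&=1+\alpha-2P_2,\\
-c'&=P_1-(P_1+2)c, & -d'&=c-4d-\tfrac12c^2.
\end{align*}
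This is a finite realization. The first three equations satisfy the Lie algebra rank condition at their equilibrium $(1,\frac12,\frac13)$. So $c$ is not a function of the Riccati solution $\mathrm{diag}(P_1,P_2)$.
\item The condition $\cJ=\Sym$ cannot be dropped from Theorem \ref{thm2}. Take $n=3$, $f_1=I$ and $f_0(x)=x\times Mx$, with $M$ symmetric and not scalar. This is a norm-invariant system in the sense of \cite{AFL}. Here $\cJ=\R I$, and $W^\alpha(x)=\frac12\ps x{P^\alpha(0)x}$ near $0$, so (II) fails. On the other hand, \eqref{normal} would make $h$ an isometry, so that $h=\mathrm{id}$ and $f_0=\nabla S$. This is impossible, because $\ps x{f_0}=0$ and $f_0\not\equiv0$. When $\cJ\ne\Sym$ we do not obtain a normal form for the data, and we do not know whether the remainder $O(\|\Pi\|^2)$ in Theorem \ref{thm1} can be nonzero.
\end{enumerate}
\end{remark}

\subsection{Proofs}

After a linear change of the state we may assume that $Q=I$. The quadratic parts of the elements of $\fL$ form the Lie algebra $\fg$ generated by $H_2$ and $e\doteq\frac12|x|^2$. Let $\fid$ be the ideal of $\fg$ generated by $e$. The first lemma produces the dilation $\ps xp$.

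\begin{lemma}\label{linear}
\
\begin{enumerate}[label=\rm(\roman*)]
\item If $K\in\fg$ and $\Pi\in\cJ$, then the matrix of the form $K(x,\Pi x)$ belongs to $\cJ$.
\item The ideal $\fid$ contains $\ps xp$. It also contains $\ps x{\Pi x}$ and $|p-\Pi x|^2$ for every $\Pi\in\cJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\cV_2$ with $\Sym$. By \eqref{defJ}, the fields $X_{H_2}$ and $X_e$ are tangent to $\cJ$. So (i) follows from \eqref{hom}.

To prove (ii), let $\varphi_s$ be the flow of $H_2$. The form $K_+=\int_0^1e\circ\varphi_s\,ds$ belongs to $\fg$. It is positive definite. Indeed, if $x(s)\equiv0$ along $\varphi_s$, then $B^\star p\equiv0$ and $p'=-A_0^\star p$, so $p=0$ by controllability.

Let $\fg$ act on $\R^{2n}$ by linear Hamiltonian vector fields $\vec K$, and let $\omega$ be the symplectic form. For $w\ne0$ we have $|\omega(w,\vec K_+w)|=2K_+(w)>0$. Hence $\omega$ is nondegenerate on every invariant subspace, and the $\omega$-orthogonal of such a subspace is an invariant complement. The action is therefore completely reducible. Proposition \ref{lie}(i) gives $E,e_-\in\fg$ with
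\[
\{E,e\}=2e,\qquad\{E,e_-\}=-2e_-,\qquad\{e,e_-\}=E.
\]

The matrix $\vec e$ has square zero and rank $n$. So $\R^{2n}$ is a sum of two dimensional irreducible modules for this copy of $\mathfrak{sl}_2$. Thus $\vec E$ is diagonalizable with eigenvalues $\pm1$, and its two eigenspaces are Lagrangian. One of them is the image $\{x=0\}$ of $\vec e$. The other is then $\{p=\Sigma x\}$ for some $\Sigma\in\Sym$. In the symplectic coordinates $x$ and $\tilde p=p-\Sigma x$, the relations above force
\[
E=\ps x{\tilde p},\qquad e_-=-\tfrac12|\tilde p|^2.
\]
Since $\fg$ is stable under $\ad E$, it contains the component of each $K\in\fg$ in the eigenspace for the eigenvalue $2$. This component is $K(x,\Sigma x)$.

Put $\cJ'=\{\Pi\in\Sym:\ps x{\Pi x}\in\fg\}$, so that $I\in\cJ'$. For $\Pi\in\cJ'$ we have $H_2(x,p+\Pi x)\in\fg$, and hence $H_2(x,(\Sigma+\Pi)x)\in\fg$. This means that the affine space $\Sigma+\cJ'$ is invariant under the equation
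\[
Y'=A_0^\star Y+YA_0-YBB^\star Y.
\]
Take $Y(0)=\Sigma+cI\ge0$. Then $0\le Y(s)\le e^{sA_0^\star}Y(0)e^{sA_0}\to0$ as $s\to\infty$. It follows that $0\in\Sigma+\cJ'$, that is, $\Sigma\in\cJ'$.

Consequently $\cJ'$ is itself invariant. Separating the linear and quadratic terms, we see that it satisfies \eqref{defJ}, so $\cJ\subset\cJ'$. Also $\fg$ is stable under the substitution $p\mapsto p+\Sigma x$, so $|p|^2\in\fg$. Then $\ps xp=-\frac12\{e,|p|^2\}\in\fid$. Taking brackets with $\ps xp$ shows that $|p|^2$ and $\ps x{\Pi x}$, $\Pi\in\cJ$, belong to $\fid$. Finally, $|p-\Pi x|^2$ is the image of $|p|^2$ under $\exp\ad(\frac12\ps x{\Pi x})$.
\end{proof}

The next lemma adapts Hermann's formal linearization argument \cite{Hermann}.

\begin{lemma}\label{lift}
Let $\fs\subset\fg$ be a semisimple subalgebra. There is a formal symplectic change of variables $\chi$, tangent to the identity, such that $\{K\circ\chi:K\in\overline\fL\}$ contains $\fs$.
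\end{lemma}

\begin{proof}
Let $\fM$ be a closed subalgebra with $\fs\subset\fM+\cP_k$, where $k\ge3$. This holds for $\fM=\overline\fL$ and $k=3$. For $K\in\fs$, choose $c(K)\in\cH_k$ with $K+c(K)\in\fM+\cP_{k+1}$. The class of $c(K)$ in $\cH_k/\fM_k$ is unique and linear in $K$. Taking brackets gives
\[
c(\{K,L\})=\{K,c(L)\}-\{L,c(K)\}\mod\fM_k.
\]
By Proposition \ref{lie}(ii), $c(K)=\{K,w\}$ modulo $\fM_k$ for some $w\in\cH_k$. Hence $\fs\subset(\exp\ad w)\fM+\cP_{k+1}$.

Repeat this for $k=3,4,\dots$. The degrees of the polynomials $w$ tend to infinity, so the compositions of their time one flows converge to a formal symplectic map $\chi$. The transformed algebra is closed and contains $\fs$ modulo every $\cP_k$. So it contains $\fs$.
\end{proof}

\begin{proposition}\label{key}
If $\dim\cT<\infty$, then there is an analytic local diffeomorphism $h(x)=x+O(|x|^2)$ such that, near $0$,
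\[
\cT=\{\ps h{\Pi h}:\Pi\in\cJ\}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{linear}, $\fg$ contains the copy of $\mathfrak{sl}_2$ spanned by $|x|^2$, $\ps xp$ and $|p|^2$. Let $\chi$ be given by Lemma \ref{lift} for this subalgebra, and put $\fM=\{K\circ\chi:K\in\overline\fL\}$. The formal Lagrangian submanifold $\chi^{-1}\{p=0\}$ is the graph of $\nabla U$ for a formal series $U$ of order at least $3$. Being finite dimensional, $\cT$ is also the restriction of $\overline\fL$ to $p=0$. So the space $\{K(x,\nabla U(x)):K\in\fM\}$ has dimension $\dim\cT$.

\emph{Step 1: the space $\cT_0\doteq\{K(x,0):K\in\fM\}$ is finite dimensional.}
The algebra $\fM$ is closed and stable under $\ad\ps xp$, which is diagonalizable on each $\cP_2/\cP_k$. Hence $\fM$ contains the components of each grade of its elements, and it is stable under $K\mapsto K(x/\lambda,\lambda p)$ for $\lambda>0$. It follows that the space
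\[
\{K(x,\lambda\nabla U(\lambda x)):K\in\fM\}
\]
has dimension $\dim\cT$ for every $\lambda>0$. As $\lambda\to0$, each of these series converges coefficientwise to $K(x,0)$. Linear independence is an open condition on finitely many coefficients, so $\dim\cT_0\le\dim\cT$.

\emph{Step 2: $\cT_0$ consists of quadratic forms.}
The component of grade $k$ of $K$ restricts to the term of degree $k$ of $K(x,0)$. So $\cT_0$ is spanned by homogeneous polynomials. Let $\phi\ne0$ be one of maximal degree $k$, and choose $K\in\fM$ of grade $k$ with $K(x,0)=\phi$. Then $K\in\phi+\cP_{k+2}$. The element $\{K,\{K,|p|^2\}\}$ of $\fM$ has grade $2k-2$ and lies in $2|\nabla\phi|^2+\cP_{2k}$. Its restriction to $p=0$ is therefore $2|\nabla\phi|^2\ne0$. By maximality, $2k-2\le k$, so $k=2$.

\emph{Step 3: $U=0$.}
The series $\tilde H=H_0\circ\chi\in\fM$ has quadratic part $H_2$, which vanishes for $p=0$. By Step 2, $\tilde H(x,0)=0$. Also $\tilde H(x,\nabla U)=0$, because $H_0(x,0)=0$. Suppose that $U\ne0$, and let $U_k$, $k\ge3$, be its lowest term. The term of degree $k$ in $\tilde H(x,\nabla U)$ is $\ps{\nabla U_k}{A_0x}$. Thus $U_k(e^{sA_0}x)$ is constant in $s$. Since $A_0$ is Hurwitz, $U_k=0$, a contradiction.

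So $\chi$ preserves $\{p=0\}$. It induces a formal change of $x$, tangent to the identity, that carries $\cT$ onto $\cT_0$. In particular, an element of $\cT$ is determined by its quadratic part. By Lemma \ref{linear}, the matrices of these quadratic parts fill $\cJ$.

\emph{Step 4: construction of $h$.}
Choose $K\in\fL$ with quadratic part $\ps xp$. Then $K(\cdot,0)\in\cT$ has zero quadratic part, so it vanishes. Consider the analytic vector field $Z(x)=\nabla_pK(x,0)=x+O(|x|^2)$. For $L\in\fL$ and $\phi=L(\cdot,0)$ we have $\ps Z{\nabla\phi}=\{K,L\}(\cdot,0)\in\cT$. Comparing quadratic parts gives $\ps Z{\nabla\phi}=2\phi$.

All eigenvalues of $\nabla Z(0)$ equal $1$, so they are nonresonant and lie in the Poincar\'e domain. By Poincar\'e's linearization theorem \cite[Chapter 5]{Arnold}, there is an analytic $h(x)=x+O(|x|^2)$ with $\nabla h\,Z=h$. For $\phi\in\cT$, the analytic function $\phi\circ h^{-1}$ is then homogeneous of degree two. It therefore equals the quadratic part of $\phi$.
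\end{proof}

In the next two proofs, $\cO_k\subset\cV_k$ denotes the orbit of $0$ for the fields $X_{H_0}$ and $X_{H_0+ag}$. By \eqref{hom} and Proposition \ref{orbit}, its tangent space at $0$ is the truncation of $\cT$ at degree $k$.

\begin{proof}[Proof of Theorem \ref{thm1}]
If (d) holds, then \eqref{riccati} is a realization as required in (b) and (c). Moreover (a) holds with $N=\dim\cJ$, since a smooth image of a subset of $\cJ$ in $\R^{N+1}$ has measure zero.

Assume (c), and let $\alpha,\tilde\alpha\in\cA$ satisfy $\theta^\alpha(0)=\theta^{\tilde\alpha}(0)$. Delay both weights by one unit of time, setting them equal to zero on $[0,1)$. The two solutions of \eqref{real} then agree on $[0,1]$, and so do the two feedback laws. Hence the difference $\delta(s,x)$ of the two value functions satisfies
\[
f_1^\star\nabla\delta=0,\qquad-\partial_s\delta=\ps{\nabla\delta}{f_0},\qquad s\in[0,1].
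\]
Suppose that its Taylor series does not vanish on $[0,1]$, and let $\delta_k$ be the term of lowest degree that is not identically zero. Then $\delta_k(s,x)=\delta_k(0,e^{-sA}x)$ and $B^\star\nabla\delta_k=0$. Therefore $B^\star e^{-sA^\star}\nabla\delta_k(0,y)=0$ for all $s\in[0,1]$ and all $y$. Controllability gives $\delta_k=0$, a contradiction. So $W^\alpha=W^{\tilde\alpha}$ on $\{|x|<r\}$, which proves (b).

Now assume (a) or (b). By Propositions \ref{rank} and \ref{key}, $\dim\cO_k=\dim\cJ$ for every $k\ge2$. By Lemma \ref{linear} we can choose a linear map $\Pi\mapsto K_\Pi$ from $\cJ$ to $\fL$ such that $K_\Pi$ has quadratic part $\frac12\ps x{\Pi x}$. Let $\Psi(\Pi,\cdot)$ be the value at $\sigma=1$ of the solution of
\[
\partial_\sigma V=K_\Pi(x,\nabla V),\qquad V|_{\sigma=0}=0.
\]
The linearization at the origin of the characteristic flow leaves $x$ unchanged. So the method of characteristics defines $\Psi$ as an analytic function near $\cJ\times\{0\}$, and $\Psi(\Pi,x)=\frac12\ps x{\Pi x}+O(|x|^3)$.

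The truncations of the functions $\Psi(\Pi,\cdot)$ at degree $k$ form a graph over $\cJ$. This graph is a closed submanifold of $\cV_k$. It is contained in $\cO_k$, since it consists of the points $\exp(X_{K_\Pi})(0)$, and it has the same dimension as $\cO_k$. Being open and closed in $\cO_k$, it equals $\cO_k$.

The fields $X_{H_0}$ and $X_g$ are thus tangent to this closed graph. By \eqref{HJ}, the truncation of $V^\alpha(s,\cdot)$ stays on it for every $\alpha\in\cA$. Comparing quadratic parts, we find that $V^\alpha(0,\cdot)$ and $\Psi(\Pi^\alpha(0),\cdot)$ agree up to degree $k$, for every $k$. The matrices $\Pi^\alpha(0)$ are bounded, so both functions are analytic on a ball independent of $\alpha$. This proves (d).

Finally, $\Psi(\sigma\Pi,\cdot)$ is the solution of the above Cauchy problem at time $\sigma$. Its derivative at $\sigma=0$ is $K_\Pi(\cdot,0)$, which equals $\frac12\ps h{\Pi h}$ by Proposition \ref{key}.
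\end{proof}

\begin{lemma}\label{reduce}
If the problem is LQ-equivalent, then $W^\alpha=S+\widetilde W^\alpha\circ h$ on $\Omega$. Here $\widetilde W^\alpha$ is the value for the dynamics $z'=Az+Bv$, the Lagrangian $\frac12\ps z{(Q_0+\alpha Q)z}+\frac12|v|^2$ and the constraint set $h(\Omega)$. Moreover, \eqref{formula} holds on a neighborhood of $0$ independent of $\alpha$.
\end{lemma}

\begin{proof}
Put $z=h(\xi)$ and $u=w-f_1^\star\nabla S(\xi)$. By \eqref{normal}, $z'=Az+\nabla h\,f_1w$, and the Lagrangian equals
\[
\tfrac12\ps z{(Q_0+\alpha Q)z}+\tfrac12|w|^2-\tfrac d{ds}S(\xi).
\]
By the first identity in \eqref{normal}, the matrices $\nabla h\,f_1$ and $B$ have the same range, and each vector in this range has the same minimal preimage norm for both. In either problem, a feasible pair has finite cost exactly when the state and the control are square integrable. The state then tends to $0$. Integration gives the first claim.

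Without the constraint, the optimal trajectory is the \emph{Riccati trajectory}, which solves $z'=(A-BB^\star P^\alpha)z$. Its cost is $O(|z(0)|^2)$ uniformly in $\alpha$. So its $H^1$ norm, and hence its supremum norm, is $O(|z(0)|)$. It is therefore feasible when $z(0)$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{linear}, $\fg$ contains $|p|^2$ and all quadratic forms in $x$. Taking two brackets with $|p|^2$ gives all quadratic forms in $p$, and brackets between forms of the two kinds give the mixed forms. So $\fg=\cH_2$. By irreducibility, each $\fL_k$ is either $0$ or $\cH_k$.

\emph{Case 1: $\fL_{2+\nu}=\cH_{2+\nu}$ for some $\nu\ge1$.}
Since $\{x_1^k,p_1^l\}\ne0$, induction gives $\fL_{2+j\nu}=\cH_{2+j\nu}$ for all $j\ge0$. In particular $\dim\fL=\infty$, and every nonzero homogeneous polynomial in $x$ of degree $2+j\nu$ is the lowest term of an element of $\cT$.

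Let $k=2+l\nu$. By triangularity, the projection of $\cO_k$ to the terms of degrees $2,2+\nu,\dots,k$ is a submersion near $0$. By Proposition \ref{orbit} and \eqref{HJ}, the truncations of the functions $V^\alpha(0,\cdot)$ cover a nonempty open subset of $\cO_k$ on which this projection is open. This proves (II).

\emph{Case 2: $\fL_k=0$ for all $k\ge3$.}
Now each $K\in\fL$ is determined by its quadratic part $K_2$, and $\dim\fL=\dim\cH_2$. Lemma \ref{lift} with $\fs=\cH_2$ gives $\chi$ such that $K\circ\chi=K_2$ for all $K\in\fL$. Let $M_{ij}\in\fL$ have quadratic part $x_ix_j$. The identity $\sum_{i,j}(x_ix_j)^2=|x|^4$ becomes
\[
\sum_{i,j}M_{ij}(x,p)^2=4g(x)^2.
\]
The $M_{ij}$ are real polynomials in $p$, so their terms of top degree in $p$ cannot cancel in this sum. Hence they do not depend on $p$. They belong to $\cT$, and Proposition \ref{key} gives $M_{ij}=h_ih_j$ near $0$.

Use the local symplectic coordinates $(z,\pi)$ given by $z=h(x)$, $p=\nabla h(x)^\star\pi$. For $K\in\fL$ put $\Delta_K=K-K_2(z,\pi)$. By Proposition \ref{key}, $\Delta_K$ vanishes for $\pi=0$. Since $z_iz_j=M_{ij}\in\fL$,
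\[
\{z_iz_j,\Delta_K\}=\Delta_{\{M_{ij},K\}}.
\]
We know that $\Delta_K=0$ when $K_2$ has grade $2$. If $K_2$ has grade $0$, it follows that $\Delta_K$ commutes with all $z_iz_j$. So it does not depend on $\pi$, and it vanishes. The same argument then applies to grade $-2$. Thus $K=K_2(z,\pi)$ for all $K\in\fL$.

Apply this to $H_0$ and $g$, and put $S=W^0-\frac12\ps h{P_0h}$. Using the algebraic Riccati equation, we obtain for $x$ near $0$
\begin{equation}\label{hamnormal}
H(x,\nabla S+\nabla h^\star\pi)=\ps\pi{Ah}-\tfrac12|B^\star\pi|^2+\tfrac12\ps h{Q_0h},\qquad g=\tfrac12|h|^2.
\end{equation}
Comparing powers of $\pi$ gives \eqref{normal} near $0$.

It remains to extend $h$ and $S$. The Lie algebra generated by $H$ and $g$ consists of functions that are analytic on all of $\R^{2n}$ and polynomial in $p$. For $x$ near $0$, they are exactly the quadratic forms in $(z,\pi)$, where now $p=\nabla S+\nabla h^\star\pi$. So the functions $z_iz_j$ and $z_i\pi_j$ have global analytic extensions of the form $M_{ij}(x)$ and $\ps{Y_{ij}(x)}p-k_{ij}(x)$. If $\mathbf e_j$ denotes the $j$th unit vector, then near $0$
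\begin{equation}\label{ext}
\nabla h\,Y_{ij}=h_i\mathbf e_j,\qquad k_{ij}=\ps{Y_{ij}}{\nabla S}.
\end{equation}

By analytic continuation, the symmetric matrix $M=(M_{ij})$ satisfies $M^2=2gM$ and $\tr M=2g$ on $\R^n$. So $M/(2g)$ is an orthogonal projection of rank one at each $x\ne0$. At every point of $\R^n$, including $0$, the equation $M=hh^\star$ therefore has exactly two analytic solution germs, which differ by sign. Since $\R^n$ is simply connected, $h$ extends analytically to $\R^n$.

The first identity in \eqref{ext} persists. It shows that $\nabla h$ is invertible wherever $h\ne0$, and hence everywhere. Since $|h|^2=2g$, the map $h$ is proper. A proper local diffeomorphism of $\R^n$ is a covering map, so $h$ is a diffeomorphism.

For $x\ne0$ put $\zeta_j=|h|^{-2}\sum_ih_ik_{ij}$. By \eqref{ext}, $\nabla h^\star\zeta=\nabla S$ on a punctured neighborhood of $0$. So $\nabla S$ extends to an analytic field on $\R^n$. Its Jacobian is symmetric by analyticity, and hence $S$ extends too. The identities \eqref{hamnormal} persist, which proves (I).

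\emph{Conclusion.}
By Lemma \ref{reduce}, (I) implies condition (d) of Theorem \ref{thm1}. Under (d), the coefficients in (II) are smooth functions of $\dim\Sym$ parameters, so (II) fails for $l=1$. Thus (I) and (II) exclude each other, and they correspond to Cases 2 and 1 respectively. The last assertion follows because the algebra generated by $H$ and $g$ is isomorphic to $\fL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Lemma \ref{reduce} we may assume that the problem is linear-quadratic, with $h=\mathrm{id}$, $S=0$ and $g=e$. By weak compactness of bounded sets of controls in $L^2$, the function $W^\alpha$ is lower semicontinuous, and the infimum is attained wherever it is finite. Put
\[
D^\alpha(x)\doteq W^\alpha(x)-\tfrac12\ps x{P^\alpha(0)x}\ge0.
\]
The unconstrained minimizer is unique. So $D^\alpha(x)=0$ if and only if the Riccati trajectory from $x$ stays in $\Omega$. Since $\cA$ is invariant under time shifts, \eqref{ipc} is equivalent to the same condition with $P^\alpha(s)$, $s\ge0$, in place of $P^\alpha(0)$. Thus (ii) and (iii) are equivalent by Nagumo's theorem \cite{Aubin}. Clearly (iii) implies (i).

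Assume (i). Choose $C$ larger than the supremum of $\frac12\ps x{P^\alpha(0)x}$ over $x\in\Omega$ and $\alpha\in\cA$. Since $Q_0>0$, there is $\tau_0$ such that every trajectory of cost less than $C$ meets the neighborhood in Lemma \ref{reduce} before time $\tau_0$. An optimal trajectory of cost less than $C$ is therefore a Riccati trajectory on $[\tau_0,\infty)$. Fix $\tau>\tau_0$.

\emph{Step 1: choice of the weight.}
As in \cite{Sussmann}, we use one generic input to distinguish all pairs of extremals that can be distinguished. Let $\varphi^\alpha_s$ be the linear flow of $H_2+\alpha e$. The forms $e\circ\varphi^\alpha_s$ belong to $\fid$. Choose points $w_j$ such that the evaluations at the $w_j$ form a basis of the dual of $\fid$. Let $G(\alpha)$ be the Gram determinant in $L^2(0,\tau)$ of the functions $s\mapsto e(\varphi_s^\alpha(w_j))$.

The function $G$ is continuous for the $L^1$ norm and analytic along every line in $C([0,\tau])$. By Lemma \ref{span} it is not identically zero. So $G\ne0$ on an open dense subset of $\cC_\tau$, and on this subset
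\begin{equation}\label{univ}
\operatorname{span}\{e\circ\varphi^\alpha_s:0\le s\le\tau\}=\fid.
\end{equation}
Call $\alpha\in\cC_\tau$ \emph{good} if it is a polynomial, satisfies \eqref{univ}, and lies in the open dense set of Lemma \ref{signals}. Good weights are dense in $\cC_\tau$. Fix one, and write $\Pi=\Pi^\alpha(0)$.

\emph{Step 2: the initial costate is the Riccati costate.}
Let $x\in\inte\Omega$ with $W^\alpha(x)<C$, and let $\xi$ be optimal. On a short interval $[0,\varepsilon]$ it stays in $\inte\Omega$, and there it minimizes the cost among nearby trajectories with the same endpoints. By controllability the endpoint map is onto, so the Lagrange multiplier rule applies. Write the costate as $p+P_0\xi$. Then $(\xi,p)(s)=\varphi_s^\alpha(x,p_0)$ on $[0,\varepsilon]$ for some $p_0$.

For small $y$, steer $x+y$ to $\xi(\varepsilon)$ in time $\varepsilon$ by a correction of the control that is linear in $y$. The resulting trajectory is feasible, and the first variation formula gives
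\begin{equation}\label{upper}
W^\alpha(x+y)\le W^\alpha(x)+\ps{p_0+P_0x}y+O(|y|^2).
\end{equation}

On $[\tau_0,\tau]$, the curve $\xi$ is the state component of $\varphi^\alpha_s(\bar x,\Pi\bar x)$ for some $\bar x\in\R^n$. By Lemma \ref{signals}, $e\circ\xi$ is analytic on all of $[0,\tau]$, including the times at which $\xi$ touches $\partial\Omega$. The functions $e(\varphi^\alpha_s(x,p_0))$ and $e(\varphi^\alpha_s(\bar x,\Pi\bar x))$ are also analytic in $s$, and each agrees with $e\circ\xi$ on a subinterval. So they agree with each other on $[0,\tau]$.

By \eqref{univ}, every form in $\fid$ takes the same value at $(x,p_0)$ and at $(\bar x,\Pi\bar x)$. By Lemma \ref{linear}, this applies to $|p-\Pi x|^2$. Hence $p_0=\Pi x$, and \eqref{upper} becomes
\begin{equation}\label{flat}
D^\alpha(x+y)\le D^\alpha(x)+O(|y|^2).
\end{equation}

\emph{Step 3: conclusion.}
By \eqref{upper}, the set $\Omega_C=\{x\in\inte\Omega:W^\alpha(x)<C\}$ is open, and $D^\alpha$ is upper semicontinuous on it. So $D^\alpha$ is continuous on $\Omega_C$. By \eqref{flat}, its upper Dini derivatives are nonpositive in every direction. It is therefore locally constant on $\Omega_C$.

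The zero set of $D^\alpha$ is closed and contains $0$. Its intersection with $\inte\Omega$ lies in $\Omega_C$, and is thus open. Since $\inte\Omega$ is connected and dense, $D^\alpha=0$ on $\Omega$.

So for good weights, all Riccati trajectories that start in $\Omega$ at time $0$ stay in $\Omega$. These trajectories depend continuously on $\alpha\in L^1(0,\tau)$, and $\Omega$ is closed. The same therefore holds for every $\alpha\in\cA$ supported in $[0,\tau]$. As $\tau>\tau_0$ was arbitrary, (iii) follows.
\end{proof}

\subsection{An algebraic condition}

The space $\cJ$ is computed from \eqref{defJ} by linear algebra. We finish by showing that it is usually all of $\Sym$.

\begin{proposition}\label{generic}
Under Hypothesis \ref{H}, if $B$ has rank one then $\cJ=\Sym$. For any $n,m\ge1$, the triples $(A_0,B,Q)$ with $\cJ\ne\Sym$ form a proper algebraic subset of $\R^{n\times n}\times\R^{n\times m}\times\Sym$.
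\end{proposition}

\begin{proof}
For the first claim, let $Q=I$ and $BB^\star=bb^\star$. Since $\ps xp\in\fg$, the components $\ps p{A_0x}$ and $\ps bp^2$ of $H_2$ belong to $\fg$. Hence $\ps{v(s)}p^2\in\fg$, where $v(s)=e^{sA_0}b$. Lemma \ref{linear}(i) with $\Pi=I$ gives $v(s)v(s)^\star\in\cJ$.

The same lemma with $K=|p|^2$ shows that $\cJ$ is closed under squares, and hence under $(\Pi_1,\Pi_2)\mapsto\Pi_1\Pi_2+\Pi_2\Pi_1$. Therefore
\[
\ps{v(s)}{v(t)}\,\big(v(s)v(t)^\star+v(t)v(s)^\star\big)\in\cJ.
\]
For small $s$ and $t$ the scalar factor is nonzero. By controllability, the vectors $v(s)$ with $s$ small span $\R^n$. So $\cJ=\Sym$.

In general, $\cJ$ is spanned by a countable family of matrices that depend polynomially on $(A_0,B,Q)$. The condition $\cJ\ne\Sym$ is the vanishing of all minors of order $n(n+1)/2$ of this family. By the first claim, these minors do not all vanish identically.
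\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{local}]
Write $u=v-B^\star P_0\xi$. Since $H^1(0,\infty)\subset L^2\cap L^\infty$, the map
\[
(\xi,x,v)\mapsto\big(\xi'-f_0(\xi)-f_1(\xi)(v-B^\star P_0\xi),\ \xi(0)-x\big)
\]
is analytic from a neighborhood of $0$ in $H^1\times\R^n\times L^2$ to $L^2\times\R^n$. Its derivative in $\xi$ at $0$ is invertible, because $A_0$ is Hurwitz. By the implicit function theorem, the trajectory $\xi\in H^1$ is an analytic function of small $(x,v)$, and it stays in $\inte\Omega$.

The cost $J(x,v,\alpha)$ is then analytic in $(x,v)$, and it is continuous and affine in $\alpha\in L^\infty$. At $(x,v)=0$ its second derivative in $v$ is
\[
\int_0^\infty\big(\ps\xi{(Q_0+\alpha Q)\xi}+|v-B^\star P_0\xi|^2\big)\,ds\ge c\|v\|_2^2,
\]
where $\xi$ solves the linearized equation and $c>0$ does not depend on $\alpha\in\cA$. So for small $x$, the function $J(x,\cdot,\alpha)$ is uniformly convex on a closed ball independent of $\alpha$.

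The choice $v=0$ costs $O(|x|^2)$. On the compact set $\Omega$, the function $q$ is bounded below by a positive multiple of $|x|^2$. Hence any feasible pair that costs no more than this choice has $\|\xi\|_2+\|u\|_2=O(|x|)$, and so $\|v\|_2=O(|x|)$. For small $x$, the optimal control is therefore the unique minimizer of $J(x,\cdot,\alpha)$ in the ball, and it is an interior critical point. By the implicit function theorem it is analytic in $(x,\alpha)$, and $\sup|\xi|=O(|x|)$ uniformly in $\alpha$. This gives the analyticity in (i). Differentiating at the critical point gives (ii).

Decrease $r$ so that optimal trajectories stay in the region where all the value functions are analytic. By dynamic programming, on each bounded interval $(\xi,u)$ is a local minimizer of an unconstrained problem with smooth terminal cost. The maximum principle and the usual sensitivity relation give the first part of (iii).

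Thus the Hamiltonian flow carries the germ at $0$ of the graph of $\nabla W^\alpha(0,\cdot)$ into that of $\nabla W^\alpha(s,\cdot)$. It carries it onto that germ, since the dimensions are equal. In particular $W^\alpha$ and its Taylor coefficients are locally Lipschitz in $s$, and dynamic programming yields the Hamilton-Jacobi equation in (iii). Its quadratic part is \eqref{riccati}. Moreover $\nabla^2W^0(0)=P_0$, since $P_0$ is the only nonnegative equilibrium for $\alpha=0$. This completes (i).

For (iv), let $(x(y),p(y))$ be the value at time $0$ of the integral curve. By Gronwall's lemma it is analytic and $O(|y|)$ on a ball independent of $\alpha$. We have just seen that $p(y)=\nabla W^\alpha(x(y))$ for $y$ near $0$. By analyticity this holds on a ball independent of $\alpha$, and (iv) follows from (iii).
\end{proof}

\end{document}
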